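# Expand and Sum: A Short Proof That GNNs Capture $\mathcal{FOC}_2$ Over Transformed Multi-Relational Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

A standard yardstick for Graph Neural Networks (GNNs) is $\mathcal{FOC}_2$, two-variable first-order logic with counting. Chen and Wang proved that, after a linear-time graph transformation, relational GNNs with global readout express every $\mathcal{FOC}_2$ node classifier on all multi-relational graphs. Their proof, like the earlier one for a single relation, first rewrites the formula into a modal normal form. We give a proof by one structural induction, with no intermediate logic. Negation is read as $1-t$, conjunction as multiplication, and products are multiplied out. Each resulting term is counted by one readout or one neighbour aggregation. One further identity recovers the integer-weight networks of the original proof. We also give short proofs of the companion results for simple and bounded graph classes.

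## 1 Introduction

Graph Neural Networks (GNNs) classify the nodes of a graph by repeatedly combining the vector stored at each node with those stored at its neighbours. Their ability to tell two nodes apart is described by the Weisfeiler-Lehman test [1, 2]. A finer question is which classifiers a single network can compute on graphs of all sizes. Barceló et al. [3] showed that, with one undirected relation, networks with a global readout compute every classifier definable in $\mathcal{FOC}_2$.

With several relations this fails, since a node cannot tell whether two messages arriving along different relations have the same sender. Chen and Wang [4] repair this with a transformation $F$ that gives each adjacent pair its own nodes. Their main theorem [4, Theorem 10] says that relational networks with readout, called R²-GNNs, capture $\mathcal{FOC}_2$ when run on the transformed graph.

Most of their proof rewrites formulas into an auxiliary logic, $\mathcal{RSFOC}_2$. At each quantifier $\exists^{\ge n}y$, the rewriting enumerates the truth values of the subformulas about $x$, the sets of relations that may hold between $x$ and $y$, and the ways of dividing $n$ among those sets. A second induction then builds the network, with a separate construction for non-neighbours. Two questions arise: (1) Can the rewriting be avoided? (2) Can it be avoided without using more powerful layers?

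We answer both positively. The rewriting is needed because a formula cannot add or subtract counts. A network layer can, so we compute the number of witnesses exactly and compare it with $n$ once. The theorems below are due to Chen and Wang, and our contributions are the proofs:

- We prove the main theorem by one induction on the given formula, using none of the three enumerations. The complete proof is in Appendices A and B and relies on no earlier result.
- We show that one more identity yields the restricted networks constructed in [4], with sum aggregation, integer weights and truncated ReLU.
- We obtain the inclusion on simple graph classes from the same argument, and prove the converse inclusion on bounded graph classes directly.

## 2 Preliminaries

### 2.1 Multi-relational Graphs

Fix finite sets $P_1$ of types and $P_2$ of relations. A *multi-relational graph* $G$ has a finite node set $V$, a function $A:V\to\{0,1\}$ for each $A\in P_1$, and a function $r:V^2\to\{0,1\}$ for each $r\in P_2$. We put $\mathcal N_r(v)=\{u: r(v,u)=1\}$. As in [4], $P_2$ contains the equality relation $\mathsf{EQ}$ and an inverse for each of its members.

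An arbitrary set of such graphs is called a *universal* graph class. The class is *bounded* if $|V|$ is bounded on it. It is *simple* if, in each of its graphs, every ordered pair of nodes satisfies at most one relation. A *node classifier* assigns a truth value to each node of each graph in the class.

We write $[\,\cdot\,]\in\{0,1\}$ for the truth value of a condition and $\{\!\{\cdot\}\!\}$ for a multiset.

### 2.2 Graph Neural Networks

**R²-GNN.** The initial vector $\mathbf x_v^{(0)}$ lists the values $A(v)$ for $A\in P_1$, and is $1$ if $P_1$ is empty. Layer $i$ computes

$$
\mathbf x_v^{(i)}=C^{(i)}\Big(\mathbf x_v^{(i-1)},\ \big(A_r^{(i)}\{\!\{\mathbf x_u^{(i-1)}:u\in\mathcal N_r(v)\}\!\}\big)_{r\in P_2},\ R^{(i)}\{\!\{\mathbf x_u^{(i-1)}:u\in V\}\!\}\Big).
$$

The combination, aggregation and readout functions $C^{(i)},A_r^{(i)},R^{(i)}$ are arbitrary. After the last layer, a function $CLS$ turns each vector into a truth value.

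**0/1-GNN.** This is the special case in which all aggregations and readouts are sums, and each $C^{(i)}$ is an affine map with integer coefficients followed by $\sigma(t)=\max(0,\min(t,1))$ in every coordinate. The last layer has one coordinate, which is the answer.

### 2.3 Logic $\mathcal{FOC}_2$ Formulas

Formulas are built from the atoms $A(x)$, $A(y)$, $r(x,y)$, $r(y,x)$ using $\neg$, $\wedge$, $\exists^{\ge n}x$ and $\exists^{\ge n}y$. Disjunction is the usual abbreviation. The atom $r(x,x)$ abbreviates $\exists^{\ge1}y\,(\mathsf{EQ}(x,y)\wedge r(x,y))$, and similarly for $r(y,y)$. A formula whose only free variable is $x$ is a node classifier.

For every formula $\varphi$, let $M_\varphi(a,b)\in\{0,1\}$ be its truth value in $G$ under $x=a$, $y=b$.

### 2.4 Inclusion and Equality Relationships

**Definition 1.** Let $\mathcal A,\mathcal B$ be families of node classifiers. We write $\mathcal A\subseteq\mathcal B$ *on a graph class* if each member of $\mathcal A$ agrees with one member of $\mathcal B$ at all nodes of all graphs in the class. Equality means inclusion both ways.

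## 3 Related Work

The closest proof is that of Chen and Wang [4, Appendices A, C and F]. It follows Barceló et al. [3], who use a counting version of the translation of two-variable logic into modal logic by Lutz, Sattler and Wolter [5]. Later work on $\mathcal{FOC}_2$ and GNNs also passes through normal forms [6, 7]. See [8] for a recent survey.

With unrestricted layers, one could instead assemble a proof from colour refinement. One shows that colours determine the truth of formulas [9], simulates refinement using injective encodings of multisets [1, 2], recovers the colours of non-neighbours by subtraction [10], and lets $CLS$ look up the answer among infinitely many colours. That route takes two inductions and an encoding, and it does not produce a 0/1-GNN.

The algebra we use is known from other settings. Dvořák [11] models counting formulas by linear combinations of homomorphism counts, with an interpolation step that depends on the size of the graph. Grohe and Schweikardt [12] write counting terms as polynomials in local counts. Dreier, Mock and Rossmanith [13] remove negative literals by inclusion-exclusion. Pulling a factor out of a global sum is the idea behind linear attention [14] and its simulation by a virtual node [15]. Our observation is that this algebra can replace the modal normal form, uniformly in the size of the graph.

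The case distinction in Appendix C is the analogue of one in [4, 5]. Appendix E uses the familiar method of describing finitely many possible feature vectors by formulas [6, 8], applied here to pairs of nodes.

## 4 Logical expressiveness of R²-GNN over transformed graphs

Write $a\sim b$ if $r(a,b)=1$ or $r(b,a)=1$ for some $r\in P_2$.

**Definition 2** ([4, Definition 7]). The graph $F(G)$ has the nodes of $V$, together with a new node $ab$ for each ordered pair with $a\sim b$. Nodes of $V$ keep their types and receive the new type $\mathit{primal}$. New nodes have no type. There are two new relations, $\mathit{aux1}$ and $\mathit{aux2}$, and the neighbourhoods are

$$
\begin{aligned}
\mathcal N_{\mathit{aux1}}(a)&=\{ab: a\sim b\}, &\qquad \mathcal N_{\mathit{aux1}}(ab)&=\{a\},\\
\mathcal N_{\mathit{aux2}}(ab)&=\{ba\}, & \mathcal N_r(ab)&=\{ba\}\quad\text{if } r\in P_2,\ r(a,b)=1.
\end{aligned}\tag{1}
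$$

All other neighbourhoods are empty. The family R²-GNN $\circ F$ consists of the classifiers that run an R²-GNN on $F(G)$ and read its answers on $V$.

As in the figure and proofs of [4], auxiliary edges can be traversed in both directions. The relation $\mathsf{EQ}$ is transformed like any other, so it becomes a loop at each node $aa$.

**Theorem 3** ([4, Theorem 10]). *$\mathcal{FOC}_2\subseteq$ R²-GNN $\circ F$ holds on every universal graph class.*

The key idea is that every $M_\varphi$ is an integer combination of terms

$$f(a)\,e(a,b)\,g(b),$$

where $f$ and $g$ are computed by networks and $e$ is a product of binary atoms. Boolean connectives preserve this form because a product of terms is a term. To handle a quantifier, we sum each term over $b$. If $e$ is the empty product, the sum is a readout. Otherwise only neighbours of $a$ contribute, and the sum is an aggregation.

**Example 4.** Consider $\exists^{\ge10}y\,\big(B(y)\wedge\neg(A(x)\wedge p(x,y)\wedge q(x,y))\big)$, with $p$ and $q$ undirected. The number of witnesses at $a$ is

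$$\sum_b B(b)\;-\;A(a)\sum_b p(a,b)\,q(a,b)\,B(b).$$

The first sum is a readout, and the second is an aggregation over the nodes $ab$. For $P_2=\{p,q,\mathsf{EQ}\}$, the rewriting in [4] instead lists the $\binom{17}{7}=19448$ ways of dividing ten witnesses among eight sets of relations.

The networks in our proof multiply a count by a Boolean value. This is allowed in an R²-GNN, but it can also be eliminated.

**Theorem 5.** *The network in Theorem 3 can be chosen to be a 0/1-GNN.*

## 5 Logical expressiveness over simple and bounded graph classes

The proof uses $F$ only to sum over an intersection of relations. In a simple graph, distinct relations are disjoint, so no transformation is needed.

**Theorem 6** (the inclusion in [4, Theorem 4]). *$\mathcal{FOC}_2\subseteq$ 0/1-GNN holds on every simple graph class.*

For the backward direction, Chen and Wang translate a network into a formula about $F(G)$, and then translate that formula into one about $G$. It is shorter to regard the vector at $ab$ as a function of the pair $(a,b)$ from the start.

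**Theorem 7** ([4, Theorem 11]). *R²-GNN $\circ F\subseteq\mathcal{FOC}_2$ holds on every bounded graph class.*

Theorems 3 and 7 together give the exact characterization.

**Corollary 7.1.** *R²-GNN $\circ F=\mathcal{FOC}_2$ holds on every bounded graph class.*

## 6 Conclusion

An $\mathcal{FOC}_2$ formula can be compiled into a GNN without passing through modal logic. Once products are multiplied out, the number of witnesses of a quantifier is a signed combination of global sums and sums over intersections of relations. The readout supplies the former, and the graph transformation supplies the latter.

# Appendix

## A Preliminaries for Proofs

All networks and coefficients below are chosen independently of $G$. The letters $a,b$ range over $V$, and $u,v$ over all nodes of $F(G)$.

**Definition 8.** A *bit* is a $\{0,1\}$-valued function on the nodes of the graphs $F(G)$ that is the output of some R²-GNN. A *count* is a function of one of the forms

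$$\Sigma_r f(v)=\sum_{u\in\mathcal N_r(v)}f(u),\qquad\qquad \Sigma_* f(v)=\sum_{u}f(u),$$

where $f$ is a bit and $r$ is a relation of $F(G)$.

**Lemma 9.** *If $Q$ is an integer polynomial in bits and counts, and $n$ is an integer, then $[Q\ge n]$ is a bit.*

*Proof.* Pad the finitely many networks involved with identity layers until they have equal depth, and run them side by side. Add a layer whose aggregations and readout are sums. Its combination function receives every argument of $Q$, and outputs $[Q\ge n]$. ∎

In particular, the constants $0$ and $1$ are bits, and so is the product $fg=[f+g\ge2]$ of two bits. Each type, including $\mathit{primal}$, is a bit because it is an input coordinate.

**Definition 10.** A *term* is a function $f(a)\,e(a,b)\,g(b)$, where $f,g$ are bits and $e$ is a possibly empty product of factors $r(a,b)$ and $r(b,a)$ with $r\in P_2$.

Terms include the constant $1$. They are closed under products and under exchanging $a$ with $b$.

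**Lemma 11.** *For all $e$ and $g$ as in Definition 10, there is a count $S$ such that $S(a)=\sum_{b\in V}e(a,b)\,g(b)$ for all $G$ and all $a\in V$.*

*Proof.* If $e$ is the empty product, take $S=\Sigma_*(\mathit{primal}\cdot g)$.

Otherwise, note that by (1), for every $r\in P_2$ and every bit $h$,

$$[\Sigma_r1\ge1](ab)=r(a,b),\qquad [\Sigma_{\mathit{aux1}}\,g\ge1](ab)=g(a),\qquad [\Sigma_{\mathit{aux2}}\,h\ge1](ab)=h(ba).$$

These three functions are bits by Lemma 9. Taking $h$ to be the first or the second gives bits whose values at $ab$ are $r(b,a)$ and $g(b)$. Multiplying, we obtain a bit $s$ with $s(ab)=e(a,b)\,g(b)$ whenever $a\sim b$. Since $e$ has at least one factor, $e(a,b)=0$ unless $a\sim b$. Hence $S=\Sigma_{\mathit{aux1}}\,s$ works. ∎

## B Proof of Theorem 3

**Theorem 3.** *$\mathcal{FOC}_2\subseteq$ R²-GNN $\circ F$ holds on every universal graph class.*

*Proof.* We show by induction on $\varphi$ that $M_\varphi$ is an integer linear combination of terms.

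Atoms are terms. For the connectives, use $M_{\neg\psi}=1-M_\psi$ and $M_{\psi\wedge\chi}=M_\psi M_\chi$, and multiply out.

Let $\varphi=\exists^{\ge n}y\,\psi$, where $M_\psi(a,b)=\sum_{i=1}^k c_i\,f_i(a)\,e_i(a,b)\,g_i(b)$. Lemma 11 gives counts $S_i$ such that

$$\sum_{b\in V}M_\psi(a,b)=\sum_{i=1}^k c_i\,f_i(a)\,S_i(a).$$

The left side is the number of witnesses at $a$. Therefore $M_\varphi(a,b)=h(a)$, where

$$h=\Big[\sum_{i=1}^k c_i f_iS_i\ge n\Big].\tag{2}$$

By Lemma 9, $h$ is a bit, so $M_\varphi$ is a term. For $\exists^{\ge n}x$, exchange $a$ with $b$. This completes the induction.

Finally, a classifier $\varphi(x)$ is equivalent to $\exists^{\ge1}y\,\varphi(x)$. By (2), it agrees on $V$ with a bit, that is, with the output of one R²-GNN run on $F(G)$. ∎

## C Proof of Theorem 5

**Theorem 5.** *The network in Theorem 3 can be chosen to be a 0/1-GNN.*

*Proof.* Let "bit" now mean the output of a 0/1-GNN. Lemma 9 remains true for affine $Q$. Indeed, identity layers are available because $\sigma$ fixes $0$ and $1$, and $[Q\ge n]=\sigma(Q-n+1)$ because $Q$ is integer-valued.

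Every use of Lemma 9 above is affine, except (2). There we substitute each possible value $t\in\{0,1\}^k$ for $(f_1,\dots,f_k)$:

$$h=\bigg[\sum_{t\in\{0,1\}^k}\Big[\sum_i(2t_i-1)f_i\ge\sum_i t_i\Big]\cdot\Big[\sum_i c_it_iS_i\ge n\Big]\ \ge1\bigg].$$

This identity holds because the first inner bracket equals $1$ exactly when $(f_1,\dots,f_k)=t$. Both inner brackets are affine thresholds, so they and their product are bits. The outer bracket is an affine threshold of these products, so $h$ is a bit. ∎

## D Proof of Theorem 6

**Theorem 6.** *$\mathcal{FOC}_2\subseteq$ 0/1-GNN holds on every simple graph class.*

*Proof.* Define bits and counts on the graphs $G$ of the class, in place of $F(G)$. Only Lemma 11 used the transformation, so only that lemma needs a new proof.

If $e$ is empty, take $S=\Sigma_*g$. Otherwise, use inverse relations to write every factor of $e$ in the form $r(a,b)$. If two different relations occur, then $e=0$ by simplicity, and we take $S=\Sigma_*0$. If only $r$ occurs, take $S=\Sigma_rg$. Appendices B and C now apply unchanged. ∎

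## E Proof of Theorem 7

**Theorem 7.** *R²-GNN $\circ F\subseteq\mathcal{FOC}_2$ holds on every bounded graph class.*

*Proof.* Consider functions $M$ that assign a value $M(a,b)$, of any kind, to each pair of nodes of each graph in the class. Call $M$ *definable* if it takes finitely many values over the whole class, and each condition $M(x,y)=z$ is expressed on the class by an $\mathcal{FOC}_2$ formula $\varphi_z$. Truth values of atoms are definable. Three operations preserve definability:

1. Applying an arbitrary function to finitely many definable functions. Take Boolean combinations of their formulas.
2. Exchanging the two arguments. Exchange $x$ and $y$ throughout the formulas.
3. Passing to $M^+(a,b)=\{\!\{M(a,c):c\in V\}\!\}$. Since $|V|$ is bounded, only finitely many multisets occur. The one with multiplicities $m_z$ is described by $\bigwedge_z\exists^{=m_z}y\,\varphi_z$, where "exactly $m$" is a Boolean combination of counting quantifiers.

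Fix an R²-GNN with $L$ layers and run it on $F(G)$. Put $X_i(a,b)=\mathbf x_a^{(i)}$. Put $Y_i(a,b)=\mathbf x_{ab}^{(i)}$ if $a\sim b$, and $Y_i(a,b)=\bot$ otherwise. We show by induction that both are definable. For $i=0$, they are functions of the atoms.

Suppose $X_i$ and $Y_i$ are definable. The multiset $Z(a)$ of layer-$i$ vectors at the $\mathit{aux1}$-neighbours of $a$ is $Y_i^+$ with all copies of $\bot$ deleted, so it is definable. The multiset of all layer-$i$ vectors is

$$W=\biguplus_{c\in V}\big(\{\!\{\mathbf x_c^{(i)}\}\!\}\uplus Z(c)\big).$$

It too is definable: apply operations 2 and 3 to $(a,b)\mapsto\{\!\{\mathbf x_a^{(i)}\}\!\}\uplus Z(a)$, and take the union by operation 1.

By the neighbourhoods listed in (1), $X_{i+1}(a,b)$ is a function of $X_i(a,b)$, $Z(a)$ and $W$. Likewise, $Y_{i+1}(a,b)$ is a function of $Y_i(a,b)$, $Y_i(b,a)$, $X_i(a,b)$, $W$ and the atoms $r(a,b)$. Both are therefore definable.

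Thus some formula $\varphi(x,y)$ expresses $CLS(X_L(x,y))=\mathit{true}$. The required classifier is $\exists^{\ge1}y\,(\mathsf{EQ}(x,y)\wedge\varphi(x,y))$. ∎
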